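# Learning a Stackelberg Leader's Incentives by Testing Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader who commits optimally against every follower gives away information about her payoffs. Chen, Deng, Gan, and Li proved that equilibrium queries suffice to learn, in polynomial time, a payoff matrix strategically equivalent to hers, and to induce any inducible equilibrium. We give a short proof of their full theorem, including all degenerate cases. Instead of measuring the leader's payoffs one parameter at a time, we guess her whole matrix and test the guess. A guess that passes our tests is equivalent to the true matrix. A guess that fails is separated from it by a hyperplane, so the ellipsoid method finds one that passes. The only outside facts we use are standard results on linear programming.

## 1 Introduction

In a Stackelberg game, a *leader* announces a mixed strategy and a *follower* best responds to it. The best announcement depends on the payoffs of both players. A learner who can pose as many different followers may therefore hope to read the leader's payoffs from her announcements.

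Chen et al. [2025] confirmed this hope for bi-matrix games. Their algorithm recovers the gradient direction of each column of the leader's matrix, then the relative scales and offsets of the columns, and finally the position of her maximin value. Much of their proof deals with a circularity. To observe a strategy profile, the learner needs a follower who punishes the leader for deviating from it, and designing that punishment takes knowledge of her payoffs. For a *known* matrix, punishment is easy: the follower plays the zero-sum game. This suggests a question.

> *Can the learner pretend to know the leader's payoffs, and make progress whenever the pretense fails?*

### 1.1 Main Result

We show that it can. This gives a new proof of the main theorem of Chen et al. [2025, Theorem 5.4], stated below as Theorem 5.3. In polynomial time, the learner finds a matrix with three properties.

- It ranks mixed profiles as the leader does within each *non-dominance component* of follower actions.
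- It ranks profiles with a pure response as the leader does across components, outside a *hard set* of actions.
- It has the same *inducible* equilibria as the leader's matrix, and yields a follower type that induces any one of them against the true leader.

The oracle and the assumptions are those of the original theorem. Our contribution is the proof, and we do not claim a better polynomial.

### 1.2 Technique Overview

The proof rests on three points.

- First, *a wrong prediction is a separating hyperplane*. If a guess predicts one equilibrium and the oracle confirms another, then the guess and the true matrix compare two known profiles differently. Such a comparison is linear in the matrix. One run of the ellipsoid method thus replaces all the binary searches of the original proof, including the nested one, and the bit-size analysis of each.
- Second, *punishments can be read off the guess*. We need no counterpart of the original *covers*, of the criterion for their existence, or of the procedure that learns them. We only check that each test lists a true equilibrium among its candidates.
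- Third, *the accepted guess is the output*. Nothing has to be assembled from components, and the algorithm never has to discover the hard set.

### 1.3 Related Work

**Learning from Optimal Commitments** The closest work is Chen et al. [2025] and its precursor [Chen et al., 2023]. We know of no other proof of the theorem. We invoke none of their lemmas, but we reuse several of their ideas. Our vertex tests are the queries in their Observations 4.1 and 4.2. Identifying a gradient from equally good points near a column's maximum is also their idea, as is relating two columns at two payoff levels and propagating the relation along the non-dominance graph.

**Imitative Deception** Birmpas et al. [2021] characterized the inducible equilibria of a known matrix by its maximin value. What we call *attaching* an action is their construction, and Chen et al. [2025, Appendix D.3] apply it to two actions in succession. We reprove the characterization with a short minimax argument.

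**Learning from Counterexamples** Proposing hypotheses until none is refuted is learning with equivalence queries [Angluin, 1988]. Maass and Turán [1994] used the ellipsoid method in that model to learn threshold functions. Similar cutting-plane schemes have been applied to recommendations in unknown games [Alanqary et al., 2026] and to fair allocation [Liu et al., 2026]. Our oracle says only yes or no, so the work lies in extracting a counterexample from it.

## 2 Preliminaries

### 2.1 Stackelberg Equilibrium

The leader has $m$ actions and payoff matrix $u\in\mathbb{Q}^{m\times n}$, and the follower has $n$ actions. Her mixed strategies form the simplex $\Delta_m$, with vertices $\mathbf{e}_1,\dots,\mathbf{e}_m$. For any $m\times n$ matrix $w$, write $w_j(\mathbf{x})=w(\mathbf{x},j)=\sum_i x_i\,w(i,j)$. Any affine function on $\Delta_m$ can serve as a column $w_j$. Unless stated otherwise, a *profile* is an element of $\Delta_m\times[n]$.

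A *follower type* is a matrix $F\in\mathbb{R}^{m\times n}$. The *region* of action $j$ is the set of $\mathbf{x}$ to which $j$ is a best response, that is, where $F_j(\mathbf{x})=\max_k F_k(\mathbf{x})$. Let $G(F)$ be the set of profiles $(\mathbf{x},j)$ with $\mathbf{x}$ in the region of $j$. To give a type *on* a nonempty set $R\subseteq[n]$, we specify the columns in $R$ and fill the others with a constant so low that their regions are empty.

**Definition 1 (SSE and inducibility).** The set of *strong Stackelberg equilibria* of the game $(w,F)$ is $\mathrm{SSE}(w,F):=\operatorname{argmax}_{s\in G(F)}w(s)$. The profiles in $\mathrm{SSE}(w):=\bigcup_F\mathrm{SSE}(w,F)$ are called *inducible*.

For nonempty $S\subseteq[n]$, let $M_S:=\max_{\mathbf{x}}\min_{j\in S}u_j(\mathbf{x})$. We abbreviate $M:=M_{[n]}$ and $M_j:=M_{\{j\}}=\max u_j$.

### 2.2 Linear Programming

We use the minimax theorem, the polynomial-time solvability of linear programs (LPs), and the following form of the ellipsoid method. A *separation oracle* for a polyhedron $P\subseteq\mathbb{R}^d$ takes a rational point $z$. It either confirms that $z\in P$ or returns a rational $c$ with $c\cdot z>\max_{w\in P}c\cdot w$.

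**Theorem 2.1** (Grötschel et al. [1988, Theorem 6.4.1])**.** *Let $P\subseteq\mathbb{R}^d$ be defined by linear inequalities of bit size at most $b$ each. Given $d$, $b$, and a separation oracle for $P$, one can find a point of $P$, or decide that $P$ is empty, in oracle-polynomial time. In particular, the total time is polynomial in $d$ and $b$ if the oracle runs in time polynomial in $d$, $b$, and the size of its input.*

The polyhedron need not be full-dimensional. Ours will be a single point.

## 3 Main Problem: Learning with the SSE Oracle

The learner knows $m$, $n$, and a bound $L$ on the bit size of $u$. It has access to the following oracle.

**Definition 2 (SSE oracle).** On input a type $F$ and a profile $s$, the oracle $\mathcal{A}_{\mathrm{SSE}}$ reports whether $s\in\mathrm{SSE}(u,F)$.

An increasing affine transformation of $u$ changes neither the oracle nor the goals below. By clearing denominators and shifting, we may therefore assume that

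$$\text{the entries of } u \text{ are integers in } [0,H], \quad\text{where } H:=2^{2L+1}.$$

### 3.1 Strategic Equivalences

The notions in this subsection are those of Chen et al. [2025].

**Definition 3 (Equivalence).** A matrix $h$ is *equivalent* to $u$ in $\mathcal{S}\subseteq\Delta_m\times\Delta_n$ if $h(s)>h(s')\iff u(s)>u(s')$ whenever $s,s'\in\mathcal{S}$. It is *inducibility-equivalent* to $u$ if $\mathrm{SSE}(h)=\mathrm{SSE}(u)$.

The *hard set* is $\Lambda:=\Lambda'\cup\Lambda''$, where

$$\Lambda':=\{j: M_j=M\},\qquad \Lambda'':=\{j\notin\Lambda' : M_{\{j,k\}}=M\text{ for some }k\notin\Lambda'\}.$$

**Definition 4 (Non-dominance graph).** The *non-dominance graph* has vertex set $[n]\setminus\Lambda$. Distinct vertices $j,k$ are adjacent if $\min u_j<M_k$ and $\min u_k<M_j$. Its connected components are the *non-dominance components*.

*Remark 1.* Eq. (5) of Chen et al. [2025] lets $k$ range over all of $[n]$ in $\Lambda''$, while their Figure 1 follows the convention above. The two agree when $\Lambda'=\emptyset$. Otherwise their equation gives $\Lambda=[n]$. Our statement therefore implies the theorem under either reading.

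## 4 Warm-up: Testing a Guess

Fix a *guess* $h\in\mathbb{Q}^{m\times n}$. Define $N_S$, $N$, and $N_j$ from $h$ as $M_S$, $M$, and $M_j$ were defined from $u$. A *counterexample* to $h$ is a pair of rational profiles $s,s'$ such that

$$u(s)\ge u(s')\quad\text{and}\quad h(s)\le h(s'),\quad\text{with at least one inequality strict.}$$

**Definition 5 (Test).** A *test* consists of a rational type $F$ and a finite list $X\subseteq G(F)$ of rational profiles. Put $U:=X\cap\mathrm{SSE}(u,F)$ and $W:=X\cap\mathrm{SSE}(h,F)$. The test is *valid* if $U$ and $W$ are both nonempty. The guess *passes* if $U=W$.

**Observation 4.1.** *With $|X|$ queries, a valid test either shows that $h$ passes or produces a counterexample.*

Indeed, the queries reveal $U$, and $W$ consists of the maximizers of $h$ in $X$. If $U\ne W$, choose $s\in U$ and $s'\in W$, not both in $U\cap W$. Then $u(s)\ge u(s')$, strictly if $s'\notin U$. Likewise $h(s)\le h(s')$, strictly if $s\notin W$.

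### 4.1 Vertex Tests

For each $j$, test a type on $\{j\}$ with the list $\{(\mathbf{e}_r,j):r\in[m]\}$. For each $i$ and each $k\ne j$, also test the type on $\{j,k\}$ with $F_j=0$ and $F_k(\mathbf{x})=x_i-1$. This adds the single profile $(\mathbf{e}_i,k)$ to $G(F)$, and we add it to the list. Affine functions attain their maxima at vertices, so we obtain the following.

**Observation 4.2.** *The vertex tests are valid. If $h$ passes them, then $u_j$ and $h_j$ have the same set $I_j$ of maximizing rows, and*

$$\operatorname{sgn}\big(u(i,k)-M_j\big)=\operatorname{sgn}\big(h(i,k)-N_j\big)\quad\text{for all } i,j,k. \tag{1}$$

### 4.2 Attaching an Action

All our other types are built with one operation. Take a type $F$ on $R$, an action $j\notin R$, a strategy $\mathbf{x}$, and a best response $p\in R$ to $\mathbf{x}$. To *attach $j$ at $\mathbf{x}$*, with *parent* $p$ and *slope* $\alpha>0$, add the column

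$$F_j(\mathbf{y}):=F_p(\mathbf{y})+\alpha\big(h_j(\mathbf{x})-h_j(\mathbf{y})\big).$$

Comparing $F_j$ with $F_p$ gives the next observation.

**Observation 4.3.** *After the attachment:*

(i) *the region of $j$ lies in $\{\mathbf{y}:h_j(\mathbf{y})\le h_j(\mathbf{x})\}$;*

(ii) *it contains every $\mathbf{y}$ in the old region of $p$ with $h_j(\mathbf{y})=h_j(\mathbf{x})$, including $\mathbf{x}$;*

(iii) *the old regions gain no points, and lose only points $\mathbf{y}$ with $h_j(\mathbf{y})<h_j(\mathbf{x})$.*

An attachment is *steep* if $h_j(\mathbf{x})>N$ and $\alpha=(1+\max_i|F(i,p)|)/(h_j(\mathbf{x})-N)$. This slope makes $F_j\ge0$ wherever $h_j\le N$.

**Observation 4.4.** *Start with the type $F_\ell=\tau_\ell-h_\ell$ on $R$, for constants $\tau_\ell\ge N$, and attach all the remaining actions steeply, one after another. Then $h_\ell\le\tau_\ell$ on the final region of each $\ell\in R$.*

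To see this, note that every $\mathbf{y}$ has an action $k$ with $h_k(\mathbf{y})\le N$. Whether or not $k\in R$, we have $F_k(\mathbf{y})\ge0$. So a best response $\ell\in R$ to $\mathbf{y}$ satisfies $\tau_\ell-h_\ell(\mathbf{y})\ge0$.

## 5 Main Theorem and Approach Overview

Call an action $j$ *aligned* if $u_j=\phi\circ h_j$ for some increasing affine map $\phi(t)=\gamma t+\beta$, $\gamma>0$. Our tests certify four properties.

**Definition 6 (Faithful guess).** A guess $h$ is *faithful* if:

- **(F1)** Eq. (1) holds;
- **(F2)** every $j$ with $N_j>N$ is aligned;
- **(F3)** $\operatorname{sgn}(u(s)-M)=\operatorname{sgn}(h(s)-N)$ for every profile $s$;
- **(F4)** the two ends of each edge of the non-dominance graph are aligned by a common map.

The inequality $M_S>M$ says that some strategy yields more than $M$ against every action in $S$. Hence (F3) implies

$$M_S>M\iff N_S>N. \tag{2}$$

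Together with (F2), this shows that every action outside $\Lambda'$ is aligned.

**Proposition 5.1.** *Given any guess $h$, one can either certify that $h$ is faithful or find a counterexample to it, using $\mathcal{A}_{\mathrm{SSE}}$ and time polynomial in $L$ and the bit size of $h$.*

Sections 6 and 7 establish this proposition. We first show that a faithful guess $h$ has all the required equivalences.

### 5.1 In-Component Equivalence

Let $C$ be a non-dominance component. We claim that one map aligns all of $C$. This is clear if $|C|=1$, so let $|C|>1$.

A nonconstant column determines its aligning map. By (F4), adjacent nonconstant columns therefore have the same map. If $u_j$ is constant, its value lies strictly inside the range of each neighbor. Its neighbors are thus nonconstant and pairwise adjacent, and a path through $j$ can skip $j$. So all nonconstant columns of $C$ share one map $\phi$, and by (F4) this map also aligns the constant ones.

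Affine maps commute with expectations, so $u=\phi\circ h$ on $\Delta_m\times\Delta(C)$, where $\Delta(C)$ is the set of distributions on $C$. Hence $h$ is equivalent to $u$ there.

### 5.2 Cross-Component Equivalence

Let $j,k\notin\Lambda$ lie in different components. They are not adjacent, so we may assume $M_j\le\min u_k$. Then

$$u_k(\mathbf{y})-u_j(\mathbf{x})=\big(u_k(\mathbf{y})-\min u_k\big)+\big(\min u_k-M_j\big)+\big(M_j-u_j(\mathbf{x})\big)$$

is a sum of three nonnegative terms. Each has the same sign as the corresponding term for $h$: the outer two by alignment, and the middle one by (F1). Thus $u$ and $h$ compare $(\mathbf{x},j)$ and $(\mathbf{y},k)$ in the same way. With Section 5.1, this gives equivalence in $\Delta_m\times([n]\setminus\Lambda)$.

### 5.3 Inducibility-Equivalence

A profile worth at least the maximin value can be induced by attaching its action to a zero-sum punishment. By (F3), a punishment designed for $h$ also works against $u$. Appendix A gives the details.

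**Proposition 5.2.** *If $h$ is faithful, then $\mathrm{SSE}(u)=\mathrm{SSE}(h)=\{s:h(s)\ge N\}$. Given $h$ and a profile $s$ in this set, a type $F$ with $s\in\mathrm{SSE}(u,F)$ can be computed in polynomial time, without queries.*

### 5.4 Summary and Application

**Theorem 5.3** (Chen et al. [2025])**.** *Using $\mathcal{A}_{\mathrm{SSE}}$, one can compute in time polynomial in $L$ a single matrix $h$ that is*

- *equivalent to $u$ in $\Delta_m\times\Delta(C)$ for each non-dominance component $C$,*
- *equivalent to $u$ in $\Delta_m\times([n]\setminus\Lambda)$, and*
- *inducibility-equivalent to $u$.*

*Given any $s\in\mathrm{SSE}(u)$, one can also compute in polynomial time a type $F$ with $s\in\mathrm{SSE}(u,F)$.*

*Proof.* By Sections 5.1 to 5.3, it suffices to find a faithful guess. Run the algorithm of Theorem 2.1 for $P=\{u\}\subseteq\mathbb{R}^{mn}$, with $b=O(mn+L)$. Whenever it asks about a point $h$, apply Proposition 5.1. If $h$ is certified, stop and output it. Otherwise we obtain a counterexample $s,s'$, and we answer with the linear functional $w\mapsto w(s')-w(s)$. This functional is strictly larger at $h$ than at $u$, so the answer is a correct separation.

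Within polynomial time, either we stop with a faithful guess, or the algorithm returns a point of $P$. That point is $u$, which is itself faithful. □

As in Chen et al. [2025], it follows that a follower with true payoffs $u^F$ can find and induce his best inducible equilibrium. He maximizes $u^F(\mathbf{x},j)$ subject to $h_j(\mathbf{x})\ge N$, with one LP for each $j$, and applies Proposition 5.2.

## 6 Testing Gradient Directions

We turn to Proposition 5.1. An increasing affine transformation of $h$ affects neither faithfulness nor counterexamples, so assume that the entries of $h$ lie in $[0,1]$. Assume also that $h$ has passed the vertex tests.

To certify (F2), we go through the actions $j$ with $N_j>N$ in non-increasing order of $N_j$. If $I_j=[m]$, then $u_j$ and $h_j$ are both constant and $j$ is aligned. Otherwise fix $r\in I_j$ and define, for $i\notin I_j$,

$$c_i:=N_j-h(i,j)\in(0,1],\qquad \eta:=\frac{N_j-N}{2},\qquad \varepsilon:=\frac{\eta}{2H}\min_{i\notin I_j}c_i,\qquad \mathbf{x}^i:=\mathbf{e}_r+\frac{\varepsilon}{c_i}(\mathbf{e}_i-\mathbf{e}_r).$$

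The points $\mathbf{x}^i$ lie on edges of $\Delta_m$, close to $\mathbf{e}_r$, and all satisfy $h_j(\mathbf{x}^i)=N_j-\varepsilon$. The *gradient test* for $j$ checks that the true leader is also indifferent among them.

1. Choose $p\ne j$ minimizing $h(r,p)$. (There is another action because $N_j>N$.)
2. On $[n]\setminus\{j\}$, set $F_p=N+\eta-h_p$, and $F_\ell=N-h_\ell$ for $\ell\ne p$.
3. Attach $j$ steeply at one of the points $\mathbf{x}^i$, with parent $p$.
4. List every $(\mathbf{x}^i,j)$. For each $\ell\ne j$ with a nonempty region, also list one profile maximizing $h_\ell$ over that region.

The bonus $\eta$ makes $p$ a best response to all the $\mathbf{x}^i$ at once. The test is valid for the following reason. Columns with a higher maximum than $j$ are already aligned, so we know their best points. The other competing columns stay too low to matter. Appendix B makes this precise.

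**Lemma 6.1.** *Suppose that every $\ell$ with $N_\ell>N_j$ is aligned. Then the gradient test for $j$ is well defined and valid. If $h$ passes it, then $j$ is aligned.*

By induction, the gradient tests either produce a counterexample or certify (F2).

## 7 Testing Relative Payoffs

Now assume (F1) and (F2). It remains to compare different columns.

### 7.1 The Maximin Level

Compute a maximin strategy $\mathbf{x}^*$ of $h$, and let $A:=\{\ell:h_\ell(\mathbf{x}^*)=N\}$. The *maximin tests* are as follows.

1. Test the type $F_\ell=N-h_\ell$ on $A$, with the list $\{(\mathbf{x}^*,\ell):\ell\in A\}$.
2. Separately for each $j\notin A$, let $\mathbf{y}^j$ minimize $h_j$ subject to $h_j\ge N$. Attach $j$ to the type of Step 1 at $\mathbf{y}^j$, with slope 1. Test this type, with $(\mathbf{y}^j,j)$ added to the list of Step 1.

**Lemma 7.1.** *The maximin tests are valid. If $h$ passes them, then (F3) holds.*

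### 7.2 Adjacent Actions

Assume (F3) as well. Consider every pair of distinct actions $j,k$ with

$$N_{\{j,k\}}>N,\qquad \min h_j<N_k,\qquad \min h_k<N_j. \tag{3}$$

By Eqs. (1) and (2), these pairs include all edges of the non-dominance graph. Let

$$t_0:=\max\{N,\ \min h_j,\ \min h_k\},\qquad t_1:=N_{\{j,k\}}.$$

For each level $t\in\{t_1,(t_0+t_1)/2\}$, run the following *pair test*.

1. Find $\mathbf{x},\mathbf{y}$ with $h_j(\mathbf{x})=t\le h_k(\mathbf{x})$ and $h_k(\mathbf{y})=t$, swapping the names $j$ and $k$ if necessary.
2. Start with $F_\ell=N-h_\ell$ on $[n]\setminus\{j,k\}$. Attach $j$ steeply at $\mathbf{x}$, and then $k$ steeply at $\mathbf{y}$.
3. List $(\mathbf{x},j)$ and $(\mathbf{y},k)$.

**Lemma 7.2.** *The pair tests are well defined and valid. If $h$ passes them, then (F4) holds.*

Both lemmas are proved in Appendix C.

*Proof of Proposition 5.1.* Run the vertex, gradient, maximin, and pair tests in this order, stopping at the first failure. By Observation 4.2 and Lemmas 6.1, 7.1, and 7.2, every test we reach is valid, and $h$ is faithful if it passes them all. A failure gives a counterexample by Observation 4.1.

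There are $O(mn^2)$ tests, each listing at most $m+n$ profiles. Each test is built directly from $h$ and $H$, using LPs of polynomial size and at most two attachments. The running time is therefore polynomial. □

## 8 Conclusion

Learning the leader's incentives reduces to checking a proposed matrix, and the proposed matrix supplies the followers needed to check it. The reduction treats the ellipsoid method as a black box and makes no attempt to save queries. Determining the optimal query complexity is a natural next step.

## A Omitted Proofs in Section 5

*Proof of Proposition 5.2.* A leader can secure her maximin value against any type. So every $s\in\mathrm{SSE}(h)$ has $h(s)\ge N$. Likewise every $s\in\mathrm{SSE}(u)$ has $u(s)\ge M$, and hence $h(s)\ge N$ by (F3).

Conversely, let $s=(\mathbf{x},j)$ satisfy $h(s)\ge N$, so that $u(s)\ge M$. We construct $F$ such that $s\in G(F)$ and every $(\mathbf{y},\ell)\in G(F)$ satisfies

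$$h_\ell(\mathbf{y})\le N,\qquad\text{or}\qquad \ell=j\ \text{ and }\ N<h_j(\mathbf{y})\le h(s). \tag{4}$$

This gives $s\in\mathrm{SSE}(h,F)$. It also gives $s\in\mathrm{SSE}(u,F)$. In the first case of Eq. (4), $u_\ell(\mathbf{y})\le M\le u(s)$ by (F3). In the second, $j$ is aligned by (F2), so $u_j(\mathbf{y})\le u(s)$.

By the minimax theorem, an LP yields $\lambda\in\Delta_n$ with $\sum_k\lambda_kh_k\le N$ on $\Delta_m$. Let $R:=\{k\ne j:\lambda_k>0\}$. If $R=\emptyset$, then $h_j\le N$ everywhere, and any type on $\{j\}$ will do.

Otherwise set $F_k=N-h_k$ on $R$, let $p$ be a best response to $\mathbf{x}$, and attach $j$ at $\mathbf{x}$ with parent $p$ and slope $1/\lambda_p$. By Observation 4.3, $s\in G(F)$ and Eq. (4) holds for $\ell=j$.

Suppose that some $\ell\in R$ is a best response to $\mathbf{y}$ and $h_\ell(\mathbf{y})>N$. Then $F_\ell(\mathbf{y})<0$, so every $F_k(\mathbf{y})$ is negative. Consequently,

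$$0\le\sum_k\lambda_k\big(N-h_k(\mathbf{y})\big)\le\lambda_pF_p(\mathbf{y})+\lambda_j\big(h(s)-h_j(\mathbf{y})\big).$$

Since $\lambda_pF_p(\mathbf{y})<0$, the difference $h(s)-h_j(\mathbf{y})$ is positive. We may therefore replace $\lambda_j$ by 1, which gives $0\le\lambda_pF_j(\mathbf{y})$. This contradicts $F_j(\mathbf{y})<0$. □

## B Omitted Proofs in Section 6

*Proof of Lemma 6.1.*

**The prediction.** Before the attachment, $F_p$ exceeds each other column by at least $\eta$ at $\mathbf{e}_r$. Moving from $\mathbf{e}_r$ to $\mathbf{x}^i$ changes each column by at most $\varepsilon/c_i\le\eta/2$. So $p$ is a best response to every $\mathbf{x}^i$. Moreover, $\varepsilon\le\eta/2$ gives $h_j(\mathbf{x}^i)=N_j-\varepsilon>N_j-\eta>N$. The steep attachment is thus well defined, and every $(\mathbf{x}^i,j)$ lies in $G(F)$ by Observation 4.3(ii).

By Observations 4.3(i) and 4.4, every $(\mathbf{y},\ell)\in G(F)$ satisfies

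$$h_\ell(\mathbf{y})\le\begin{cases}N_j-\varepsilon&\text{if }\ell=j,\\ N+\eta=N_j-\eta&\text{if }\ell\ne j.\end{cases} \tag{5}$$

Hence all the profiles $(\mathbf{x}^i,j)$ belong to $\mathrm{SSE}(h,F)$.

**Validity.** For $i\notin I_j$, put $d_i:=M_j-u(i,j)\in[1,H]$. Then

$$u_j(\mathbf{x}^i)=M_j-\varepsilon\,d_i/c_i\ \ge\ M_j-\eta/2. \tag{6}$$

We show that, for each $(\mathbf{y},\ell)\in G(F)$, some listed profile is at least as good under $u$.

- Suppose $\ell=j$. Eq. (5) says that $\sum_{i\notin I_j}c_iy_i\ge\varepsilon$. Hence $M_j-u_j(\mathbf{y})=\sum_{i\notin I_j}d_iy_i\ge\varepsilon\min_i d_i/c_i$. By Eq. (6), some $(\mathbf{x}^i,j)$ is at least as good.
- Suppose $N_\ell>N_j$. Then $\ell$ is aligned, so the listed maximizer of $h_\ell$ over its region also maximizes $u_\ell$ there.
- Suppose $\ell\ne j$ and $N_\ell\le N_j$. For every row $i$, the integer $M_j-u(i,\ell)$ has the same sign as $N_j-h(i,\ell)\in[0,1]$, by Eq. (1). It is therefore at least as large. Averaging over rows and using Eq. (5), we get $M_j-u_\ell(\mathbf{y})\ge N_j-h_\ell(\mathbf{y})\ge\eta$. By Eq. (6), every $(\mathbf{x}^i,j)$ is better.

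So the list meets $\mathrm{SSE}(u,F)$, and the test is valid.

**Passing.** If $h$ passes, all the $(\mathbf{x}^i,j)$ have the same value under $u$. By Eq. (6), the ratios $d_i/c_i$ equal a common $\gamma>0$. Thus $M_j-u_j=\gamma\,(N_j-h_j)$, and $j$ is aligned. □

## C Omitted Proofs in Section 7

### C.1 Proof of Lemma 7.1

**The prediction.** We have $\min_{\ell\in A}h_\ell(\mathbf{y})\le N$ for every $\mathbf{y}$. Otherwise a small step from $\mathbf{x}^*$ toward $\mathbf{y}$ would put all $n$ columns of $h$ above $N$. So, in Step 1, $h_\ell\le N$ on the region of each $\ell\in A$, and this region contains $\mathbf{x}^*$.

Both facts persist in Step 2 by Observation 4.3(iii), because $h_j(\mathbf{x}^*)\ge h_j(\mathbf{y}^j)$. By parts (i) and (ii), $\mathbf{y}^j$ maximizes $h_j$ over the region of $j$. In every test, then, the list contains a maximizer of $h_\ell$ over the region of $\ell$, for each $\ell$ whose region is nonempty.

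**Validity.** These points also maximize $u_\ell$ over the same regions. If $N_\ell>N$, this follows from (F2). If $N_\ell=N$, then $\ell\in A$ and $\mathbf{x}^*$ is supported on $I_\ell$, so $u_\ell(\mathbf{x}^*)=M_\ell$. The tests are therefore valid.

**Passing.** If $h$ passes Step 1, then $u_\ell(\mathbf{x}^*)$ has a common value $V$ for all $\ell\in A$. If it also passes Step 2, we claim that $\operatorname{sgn}(u_\ell-V)=\operatorname{sgn}(h_\ell-N)$ on $\Delta_m$ for every $\ell$.

- Suppose $N_\ell=N$. Then $V=M_\ell$. Both functions vanish on the strategies supported on $I_\ell$ and are negative elsewhere.
- Suppose $\min h_\ell\le N<N_\ell$. The listed point of $\ell$, which is $\mathbf{x}^*$ or $\mathbf{y}^\ell$, has $h_\ell=N$. Its test predicts that the whole list is optimal, so $u_\ell=V$ at that point. Alignment gives the claim.
- Suppose $\min h_\ell>N$. Then $\mathbf{y}^\ell$ minimizes $h_\ell$, and hence $u_\ell$, over $\Delta_m$. Its test predicts that $(\mathbf{y}^\ell,\ell)$ is the only optimal profile in the list. So $u_\ell(\mathbf{y}^\ell)>V$, and both functions are positive everywhere.

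By the claim, $\min_\ell u_\ell\le V$ on $\Delta_m$, with equality at $\mathbf{x}^*$. Thus $V=M$, and the claim is (F3). □

### C.2 Proof of Lemma 7.2

**The levels.** We first show that $t_0\le t_1$, strictly if neither column is constant. Say $\min h_j\ge\min h_k$. By Eq. (3), some $\mathbf{z}$ of full support has $h_k(\mathbf{z})>\min h_j$. Also $h_j(\mathbf{z})\ge\min h_j$, strictly unless $h_j$ is constant. Since $t_1\ge\min\{h_j(\mathbf{z}),h_k(\mathbf{z})\}$ and $t_1>N$, the assertion follows. In particular, both tested levels lie in $[t_0,t_1]$ and exceed $N$.

The continuous function $\min\{h_j,h_k\}$ has minimum at most $t_0$ and maximum $t_1$. It therefore equals $t$ at some $\mathbf{x}$. Name the actions so that $h_j(\mathbf{x})=t\le h_k(\mathbf{x})$. Since $\min h_k\le t\le h_k(\mathbf{x})$, there is also a $\mathbf{y}$ with $h_k(\mathbf{y})=t$. Both points can be found by LPs. Finally, $[n]\setminus\{j,k\}$ is nonempty because $N_{\{j,k\}}>N$.

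**Validity.** By Observation 4.3, both listed profiles lie in $G(F)$. Here $(\mathbf{x},j)$ survives the second attachment because $h_k(\mathbf{x})\ge t$. By the same observation, $\mathbf{x}$ and $\mathbf{y}$ maximize $h_j$ and $h_k$ over the respective regions. By (F2), they also maximize $u_j$ and $u_k$ there.

On every other region, $h\le N$ by Observation 4.4, and so $u\le M$ by (F3). The two listed profiles have $h=t>N$, and so $u>M$. Hence both belong to $\mathrm{SSE}(h,F)$, and at least one belongs to $\mathrm{SSE}(u,F)$.

**Passing.** Let $\phi_j$ and $\phi_k$ be maps aligning $j$ and $k$. If $h$ passes, then $\phi_j(t)=u_j(\mathbf{x})=u_k(\mathbf{y})=\phi_k(t)$ at each tested level. If neither column is constant, the two levels are distinct, so $\phi_j=\phi_k$. If one column is constant, say $h_j\equiv t$, then $u_j\equiv\phi_k(t)$, so $\phi_k$ aligns both. This proves (F4). □
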